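\documentclass[11pt,a4paper]{article}

\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\title{A Short Proof of Implicit Regularization\\ for Mirror Descent in Matrix Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Wu and Rebeschini: in matrix sensing, discrete-time mirror descent with the spectral hypentropy converges to the interpolating matrix of least hypentropy, and the risk of its last iterate is $O(1/t)$. We make the mirror map quadratic outside a ball and estimate one inner product. This estimate shows both that the iterates never leave the ball and which interpolant they approach. The proof needs no strong convexity in the nuclear norm and no step size condition that depends on the trajectory. It also halves the original risk bound and gives an explicit step size that stays bounded away from zero as the hypentropy parameter tends to zero. The same argument covers the spectral entropy on positive semidefinite matrices, including singular limits.
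\end{abstract}

\section{Introduction}
\label{sec:introduction}
In matrix sensing, an unknown $n\times n'$ matrix is observed through its inner products $y_1,\dots,y_m$ with known matrices $\A_1,\dots,\A_m$. Typically many matrices fit these data, and one of low rank is wanted. The classical remedy is to minimize the nuclear norm among them \cite{RFP10}. An alternative is to minimize the squared error alone and let the algorithm make the choice, as was studied for factorized gradient descent in \cite{GWBNS17,LMZ18}.

Wu and Rebeschini \cite{WR21} determined the choice made by mirror descent. Their main result, Theorem~1 in \cite{WR21}, concerns the spectral hypentropy $\Phi_\beta$ of \cite{GHS20}. It states that, for a small constant step size, the iterates converge to the interpolant minimizing $\Phi_\beta$, and it bounds the empirical risk $f$ at the last iterate. Their recovery guarantees for rectangular matrices are derived from it by taking $\beta$ small.

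The difficulty is that the curvature of $\Phi_\beta$ vanishes at infinity. The general characterization of the limit in \cite{GLSS18} takes convergence as a hypothesis. The convergence results in \cite{AH19}, and their recent matrix version \cite{AGPH26}, assume that the mirror map $\Phi$ is globally strongly convex or that $\Phi-\eta f$ is convex, where $\eta$ is the step size. Since $\Phi_\beta$ grows subquadratically, neither assumption holds for a non-constant $f$. For the entropy of vectors, Malitsky and Posch \cite{MP25} overcome the same obstacle with Polyak step sizes and a generalized Pinsker inequality, and obtain a rate for the best iterate.

The proof in \cite{WR21} rests on strong convexity of $\Phi_\beta$ in the nuclear norm on nuclear norm balls (Theorem~14 in \cite{GHS20}). That result is proved using conjugates of spectral functions, a local duality between smoothness and strong convexity, a Hessian bound for trace functions and von Neumann's trace inequality. Applying it leads to two step size conditions, which involve $f(\X_t)$ and $\|\X_t\|_*$ at every iterate $\X_t$. Boundedness of these quantities is deduced in \cite{WR21} from convergence, which was obtained under the same conditions, so a further bootstrap is needed to close the argument. Monotonicity of the risk is then proved separately.

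\subsection{Our contributions}
We prove the full theorem in about one page. The only auxiliary result is Klein's inequality, which is a weighted sum of scalar Taylor inequalities and which we also prove. We raise the curvature of the mirror map outside a ball, so that one descent inequality holds at every step and gives both monotonicity and summability of the risk. We then estimate the inner product of the dual iterate with $\X_t-\Y$, where $\Y$ is an interpolant. This inner product is bounded, which keeps the iterates in a ball whose radius \emph{does not depend on the mirror map}. Hence the modification has no effect, and no bootstrap is needed. The inner product also tends to zero, which identifies the limit.

The shorter argument proves more. The risk bound improves by a factor of two. The step size is explicit and can be kept fixed as $\beta\to0$, a fact that is remarked in \cite{WR21} without a corresponding uniform bound on the iterates. With a different radius, the proof also covers the positive semidefinite case.

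The individual devices have precedents. Our descent inequality is the three-point identity \cite{CT93} combined with relative smoothness \cite{BBT17,LFN18}, in a form close to that of \cite{AH19}. If mirror descent is read as gradient descent on the dual problem \cite{Y10}, our inner product is the duality gap, and bounding it through the residual is a familiar step \cite{N12}. Pesme and Flammarion \cite{PF23} use an estimate of this kind to bound the continuous-time flow for vectors, uniformly in the initialization size. Modifying a function outside a ball is a standard localization. Our observation is that the gap estimate survives this localization, justifies it and selects the limit, so that the remaining machinery can be dropped.

\section{Background}
\label{sec:background}
We follow the notation of \cite{WR21} and take $n\le n'$. The nuclear, Frobenius and spectral norms are $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_2$, the Euclidean norm of a vector is $|\cdot|$, and $\langle\X,\Y\rangle=\tr(\X^\top\Y)$. The residual and the empirical risk are
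\begin{equation*}
\br(\X)=\frac{1}{\sqrt m}\bigl(\langle\A_i,\X\rangle-y_i\bigr)_{i=1}^m,\qquad f(\X)=\frac12|\br(\X)|^2.
\end{equation*}
We call $\X$ an \emph{interpolant} if $f(\X)=0$. Since $\br$ is affine, there is an $L>0$, depending only on the sensing matrices, such that for all $\X,\Y,\Z$,
\begin{equation}
\label{eq:residual}
\langle\nabla f(\X),\Y-\Z\rangle=\langle\br(\X),\br(\Y)-\br(\Z)\rangle,\qquad |\br(\X)-\br(\Y)|^2\le L\|\X-\Y\|_F^2.
\end{equation}
For instance, any positive $L\ge\frac1m\sum_i\|\A_i\|_F^2$ will do.

A mirror map $\Phi$ has Bregman divergence $D_\Phi(\Y,\X)=\Phi(\Y)-\Phi(\X)-\langle\nabla\Phi(\X),\Y-\X\rangle$, and mirror descent with step size $\eta>0$ is the recursion
\begin{equation}
\label{eq:md}
\nabla\Phi(\X_{t+1})=\nabla\Phi(\X_t)-\eta\nabla f(\X_t).
\end{equation}
For $\beta>0$, the spectral hypentropy of a matrix with singular values $\sigma_1,\dots,\sigma_n$ is
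\begin{equation*}
\Phi_\beta(\X)=\sum_{i=1}^n\phi_\beta(\sigma_i),\qquad \phi_\beta(x)=x\operatorname{arcsinh}(x/\beta)-\sqrt{x^2+\beta^2}.
\end{equation*}
The function $\phi_\beta$ is even, with $\phi_\beta(0)=-\beta$ and $\phi_\beta''(x)=(x^2+\beta^2)^{-1/2}$.

On the cone $\Sym^n_+$ of positive semidefinite matrices we use the spectral entropy $\Phi(\X)=\tr(\X\log\X-\X)$, with $0\log0=0$. As in \cite{WR21}, gradients are then taken within the symmetric matrices, which amounts to replacing each $\A_i$ by its symmetric part.

\section{Algorithmic regularization of mirror descent}
\label{sec:main}
The following statement contains Theorem~1 in \cite{WR21}.

\begin{theorem}[Rectangular case]
\label{thm:rect}
Let $\X'$ be an interpolant, $\rho=\|\X'\|_*$ and $\beta>0$. Run mirror descent with mirror map $\Phi_\beta$ from $\X_0=\mathbf 0$, with step size
\begin{equation*}
0<\eta\le c:=\frac{1}{L\sqrt{4\rho^2+\beta^2}}.
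\end{equation*}
Then $\|\X_t\|_2\le2\rho$ for all $t$, and $\X_t$ converges to the unique interpolant $\X_\infty$ that minimizes
\begin{equation*}
\Phi_\beta(\X)=\sum_{i=1}^n\Bigl[\sigma_i\log\frac1\beta+\sigma_i\log\Bigl(\sigma_i+\sqrt{\sigma_i^2+\beta^2}\Bigr)-\sqrt{\sigma_i^2+\beta^2}\Bigr].
\end{equation*}
Moreover, for every $t\ge1$,
\begin{equation}
\label{eq:rate}
f(\X_t)\le\frac{D_{\Phi_\beta}(\X_\infty,\X_0)}{2\eta t}.
\end{equation}
\end{theorem}

\begin{proof}[Proof sketch]
Replace $\phi_\beta''$ by $\max\{\phi_\beta'',\eta L\}$, and run mirror descent with the resulting mirror map $\Psi$, normalized to vanish at zero. The risks $f_t=f(\X_t)$ are then non-increasing and satisfy $\eta\sum_s(f_s+f_{s+1})\le\Psi(\Y)$ for every interpolant $\Y$. Summing the updates gives
\begin{equation*}
\langle\nabla\Psi(\X_t),\X_t-\Y\rangle=-\eta\sum_{s<t}\langle\br(\X_s),\br(\X_t)\rangle.
\end{equation*}
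The right-hand side is at most $\Psi(\X')$, which forces $\|\X_t\|_2\le2\rho$, and on this ball $\nabla\Psi=\nabla\Phi_\beta$. It also tends to zero, so by convexity every limit point minimizes $\Phi_\beta$ among interpolants. Appendix~\ref{app:rect} contains the complete proof.
\end{proof}

If $\X'$ is chosen to have least nuclear norm, then $c$ is a function of the $\A_i$, the $y_i$ and $\beta$ alone, as required in \cite{WR21}. The spectral entropy is treated in the same way.

\begin{theorem}[Positive semidefinite case]
\label{thm:psd}
Let $\X'\in\Sym^n_+$ be an interpolant, $\rho=\tr\X'$ and $\alpha>0$. Run mirror descent with the spectral entropy $\Phi$ from $\X_0=\alpha\I$, with step size
\begin{equation*}
0<\eta\le\frac{1}{L(2\rho+3n\alpha)}.
\end{equation*}
Then $\X_t$ converges to the unique interpolant $\X_\infty\in\Sym^n_+$ whose eigenvalues minimize
\begin{equation}
\label{eq:psd}
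\sum_{i=1}^n\Bigl[\Bigl(\log\frac1\alpha-1\Bigr)\lambda_i+\lambda_i\log\lambda_i\Bigr],
\end{equation}
and $f(\X_t)\le D_\Phi(\X_\infty,\X_0)/(2\eta t)$ for every $t\ge1$.
\end{theorem}

Only the bound on the iterates needs a new computation, which is given in Appendix~\ref{app:psd}. The examples behind the next two remarks are in Appendix~\ref{app:further}.

\medskip
\noindent\textbf{On the identification of the limit.}
In Theorem~\ref{thm:psd} the limit may be singular. Then $\nabla\Phi(\X_\infty)$ does not exist, and convergence of a sequence to $\X_\infty$ does not imply that $D_\Phi(\X_\infty,\cdot)$ tends to zero along it. Arguments based on optimality conditions at the limit, or on the equal decrease of the divergence from all interpolants, therefore need additional work in this case. Ours passes to the limit only in the values of $\Phi$, which is continuous on the whole cone.

\medskip
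\noindent\textbf{On the step size.}
The constant $c$ in Theorem~\ref{thm:rect} has the right order in general: already for $1\times1$ matrices, the solution is a repelling fixed point when $\eta>4c$. In both theorems, one step size serves for all $\beta$, or all $\alpha$, in $(0,1]$. Theorem~2 in \cite{WR21} does not list $\alpha$ among the quantities on which the step size depends. Some dependence on an upper bound for $\alpha$ is necessary, since there are data for which no step size works for all $\alpha>0$.

\section{Conclusion}
\label{sec:conclusion}
We derived the convergence, the implicit bias and the last-iterate rate of mirror descent in matrix sensing from one descent inequality and one estimate of the duality gap. The proof of Theorem~\ref{thm:rect} hardly uses the form of the hypentropy. It applies to any even $C^2$ function $\phi$ of the singular values with $\phi''>0$ and $\phi'(\R)=\R$, provided that $\eta L\le\min_{[0,2\rho]}\phi''$. It does use that the risk is quadratic and that an interpolant exists, and it gives no rate for $\|\X_t-\X_\infty\|_F$.

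\clearpage
\appendix

\noindent{\LARGE\textbf{Appendix}}

\medskip
\noindent Appendix~\ref{app:maps} proves the one fact about spectral functions that we use. Appendix~\ref{app:proofs} proves the two theorems and the remarks that follow them.

\section{Mirror maps and gradients}
\label{app:maps}
Let $\psi$ be a $C^2$ function on an open interval $J$. We lift it to matrices in two ways.
\begin{enumerate}
\item[(a)] For symmetric $\X$ with eigendecomposition $\sum_i\lambda_i\bu_i\bu_i^\top$ and all $\lambda_i\in J$, set $\Psi(\X)=\sum_i\psi(\lambda_i)$ and $\psi'(\X)=\sum_i\psi'(\lambda_i)\bu_i\bu_i^\top$.
\item[(b)] If $\psi$ is even, then for rectangular $\X$ with singular value decomposition $\sum_i\sigma_i\bu_i\bv_i^\top$ and all $\sigma_i\in J$, set $\Psi(\X)=\sum_i\psi(\sigma_i)$ and $\psi'(\X)=\sum_i\psi'(\sigma_i)\bu_i\bv_i^\top$.
\end{enumerate}
The following lemma is classical; see \cite{C10} for the inequality and \cite{L95} for the gradient. The passage from (a) to (b) is the usual dilation, which is also used in \cite{GHS20}.

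\begin{lemma}[Klein's inequality]
\label{lem:klein}
If $\psi''\ge\mu\ge0$ on $J$, then in both cases $\nabla\Psi(\X)=\psi'(\X)$ and
\begin{equation}
\label{eq:klein}
\Psi(\Y)-\Psi(\X)-\langle\psi'(\X),\Y-\X\rangle\ge\frac\mu2\|\Y-\X\|_F^2.
\end{equation}
\end{lemma}

\begin{proof}
In case (a), let $(\lambda_i,\bu_i)$ and $(\nu_j,\mathbf w_j)$ be orthonormal eigenpairs of $\X$ and $\Y$. Multiply Taylor's inequality
\begin{equation*}
\psi(\nu_j)-\psi(\lambda_i)-\psi'(\lambda_i)(\nu_j-\lambda_i)\ge\frac\mu2(\nu_j-\lambda_i)^2
\end{equation*}
by $\langle\bu_i,\mathbf w_j\rangle^2$ and sum over $i,j$. This gives \eqref{eq:klein}, because $\sum_{i,j}g(\lambda_i)h(\nu_j)\langle\bu_i,\mathbf w_j\rangle^2=\tr(g(\X)h(\Y))$ for any scalar functions $g,h$.

In case (b), the symmetric matrix $\widehat\X=\bigl(\begin{smallmatrix}\mathbf 0&\X\\ \X^\top&\mathbf 0\end{smallmatrix}\bigr)$ has eigenvalues $\pm\sigma_i$ with eigenvectors $(\bu_i,\pm\bv_i)/\sqrt2$, and $n'-n$ further zero eigenvalues. Since $\psi'$ is odd, $\psi'(\widehat\X)=\widehat{\psi'(\X)}$. Hence \eqref{eq:klein} for $\widehat\X,\widehat\Y$ is exactly twice \eqref{eq:klein} for $\X,\Y$.

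Finally, \eqref{eq:klein} shows that $\psi'(\X)$ is a subgradient of $\Psi$ at $\X$. It depends continuously on $\X$, so it is the gradient.
\end{proof}

If $\psi'$ is a bijection from $J$ onto $\R$, then $\nabla\Psi$ is inverted by applying $(\psi')^{-1}$ to the eigenvalues or singular values, so \eqref{eq:md} determines the iterates uniquely. This holds for all mirror maps in this paper. Applied on bounded intervals, the lemma also shows that $\Phi_\beta$ and the spectral entropy are strongly convex on bounded sets, the latter up to the boundary of $\Sym^n_+$ by continuity. In particular, both are strictly convex.

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:rect}}
\label{app:rect}
\begin{proof}
Define an even function $\psi$ on $\R$ by
\begin{equation*}
\psi(0)=\psi'(0)=0,\qquad\psi''=\max\{\phi_\beta'',\eta L\},
\end{equation*}
and let $\Psi(\X)=\sum_i\psi(\sigma_i)$. Since $\eta\le c$, we have $\psi''=\phi_\beta''$ on $[-2\rho,2\rho]$, and therefore
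\begin{equation}
\label{eq:agree}
\Psi(\X)=D_{\Phi_\beta}(\X,\mathbf 0)\quad\text{and}\quad\nabla\Psi(\X)=\nabla\Phi_\beta(\X)\qquad\text{whenever }\|\X\|_2\le2\rho.
\end{equation}
Let $\X_t$ be the iterates of mirror descent \emph{with mirror map $\Psi$}, started at $\X_0=\mathbf 0$. Step~3 will show that they are the iterates in the theorem. Write $\br_t=\br(\X_t)$ and $f_t=f(\X_t)$.

\medskip
\noindent\textbf{Step 1: Decrease of the risk.}\\
For any $\Y$, expand the divergences and then use Lemma~\ref{lem:klein} with $\mu=\eta L$, \eqref{eq:md} and \eqref{eq:residual}:
\begin{align*}
D_\Psi(\Y,\X_t)-D_\Psi(\Y,\X_{t+1})
&=D_\Psi(\X_{t+1},\X_t)+\langle\nabla\Psi(\X_t)-\nabla\Psi(\X_{t+1}),\X_{t+1}-\Y\rangle\\
&\ge\frac\eta2|\br_{t+1}-\br_t|^2+\eta\langle\br_t,\br_{t+1}-\br(\Y)\rangle\\
&=\eta\bigl(f_t+f_{t+1}-\langle\br_t,\br(\Y)\rangle\bigr).
\end{align*}
For $\Y=\X_t$ the left-hand side is non-positive, so $f_{t+1}\le f_t$. For an interpolant $\Y$ we have $\br(\Y)=\mathbf 0$, and telescoping gives
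\begin{equation}
\label{eq:sum}
2\eta tf_t\le\eta\sum_{s<t}(f_s+f_{s+1})\le D_\Psi(\Y,\X_0)=\Psi(\Y).
\end{equation}
In particular, $\br_t\to\mathbf 0$.

\medskip
\noindent\textbf{Step 2: The duality gap.}\\
Since $\nabla\Psi(\X_t)=-\eta\sum_{s<t}\nabla f(\X_s)$, every interpolant $\Y$ satisfies
\begin{equation*}
\langle\nabla\Psi(\X_t),\X_t-\Y\rangle=-\eta\sum_{s<t}\langle\br_s,\br_t\rangle=:\varepsilon_t.
\end{equation*}
For $s<t$ we have $|\langle\br_s,\br_t\rangle|\le f_s+f_t\le f_s+f_{s+1}$, and for fixed $s$ this inner product tends to zero as $t\to\infty$. By \eqref{eq:sum} and dominated convergence for series,
\begin{equation}
\label{eq:gap}
\varepsilon_t\le\Psi(\X')\qquad\text{and}\qquad\varepsilon_t\to0.
\end{equation}

\noindent\textbf{Step 3: The iterates stay in the ball.}\\
Suppose that $\sigma=\|\X_t\|_2>2\rho$, and let $\gamma=\psi'(\sigma)=\|\nabla\Psi(\X_t)\|_2>0$. Since $\psi(x)\le\gamma x$ on $[0,\sigma]$, we have $\Psi(\X')\le\gamma\rho$. Hence
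\begin{equation*}
\gamma\sigma\le\langle\nabla\Psi(\X_t),\X_t\rangle=\langle\nabla\Psi(\X_t),\X'\rangle+\varepsilon_t\le\gamma\|\X'\|_*+\Psi(\X')\le2\gamma\rho,
\end{equation*}
a contradiction. So $\|\X_t\|_2\le2\rho$ for all $t$, and by \eqref{eq:agree} the $\X_t$ are also the iterates of mirror descent with mirror map $\Phi_\beta$.

\medskip
\noindent\textbf{Step 4: The limit.}\\
By convexity and \eqref{eq:agree}, every interpolant $\Y$ satisfies
\begin{equation*}
\Phi_\beta(\X_t)\le\Phi_\beta(\Y)+\langle\nabla\Phi_\beta(\X_t),\X_t-\Y\rangle=\Phi_\beta(\Y)+\varepsilon_t.
\end{equation*}
As $\br_t\to\mathbf 0$ and $\varepsilon_t\to0$, each limit point of the bounded sequence $(\X_t)$ is an interpolant that minimizes $\Phi_\beta$ among all interpolants. By strict convexity there is only one such matrix $\X_\infty$, so $\X_t\to\X_\infty$. Taking $\Y=\X_\infty$ in \eqref{eq:sum} and using \eqref{eq:agree} gives \eqref{eq:rate}.
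\end{proof}

\subsection{Proof of Theorem~\ref{thm:psd}}
\label{app:psd}
\begin{proof}
Let $R=2\rho+3n\alpha$, and define $\psi$ on $(0,\infty)$ by
\begin{equation*}
\psi(\alpha)=\psi'(\alpha)=0,\qquad\psi''(x)=\max\{1/x,\eta L\}.
\end{equation*}
Since $\eta L\le1/R$, we have $\psi(x)=x\log(x/\alpha)-x+\alpha$ on $(0,R]$. With $\psi(0)=\alpha$, the function $\Psi(\X)=\tr\psi(\X)$ is continuous on $\Sym^n_+$ and equals $D_\Phi(\X,\alpha\I)$ when $\|\X\|_2\le R$. If such an $\X$ is positive definite, then $\nabla\Psi(\X)=\nabla\Phi(\X)-(\log\alpha)\I$.

Let $\X_t$ be the iterates for $\Psi$ started at $\X_0=\alpha\I$. They are positive definite, $\Psi$ and $\nabla\Psi$ vanish at $\X_0$, and \eqref{eq:klein} extends to singular $\Y\in\Sym^n_+$ by continuity. Steps~1 and~2 therefore hold unchanged for $\Y\in\Sym^n_+$.

For Step~3, suppose that $\lambda=\|\X_t\|_2>R$, and let $\gamma=\psi'(\lambda)>\log(R/\alpha)>1$. We have $x\psi'(x)\ge-\alpha$ for all $x>0$, and $\psi(x)\le\alpha+\gamma x$ on $[0,\lambda]$. Also, $\nabla\Psi(\X_t)\preceq\gamma\I$. With \eqref{eq:gap}, these facts give
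\begin{equation*}
\gamma\lambda-n\alpha\le\langle\nabla\Psi(\X_t),\X_t\rangle\le\langle\nabla\Psi(\X_t),\X'\rangle+\Psi(\X')\le2\gamma\rho+n\alpha.
\end{equation*}
Thus $\lambda\le2\rho+2n\alpha/\gamma<R$, a contradiction. So $\|\X_t\|_2\le R$ for all $t$. The constant $(\log\alpha)\I$ cancels in \eqref{eq:md}, and hence the $\X_t$ are also the iterates for $\Phi$.

Step~4 now applies on $\Sym^n_+$, with $\Phi_\beta$ replaced by $D_\Phi(\cdot,\alpha\I)$. This function is continuous and strictly convex, has gradient $\nabla\Psi(\X_t)$ at $\X_t$, and equals the quantity in \eqref{eq:psd} plus the constant $n\alpha$.
\end{proof}

\subsection{Further claims}
\label{app:further}
These examples justify the remarks in Section~\ref{sec:main}. They are not used in the proofs above.

\medskip
\noindent\textbf{The divergence at singular matrices} (see also \cite{BB97}).
Let $\Y=\diag(1,0)$, and let $\Z_k$ be $\diag(1,e^{-k^3})$ conjugated by the rotation through the angle $1/k$. Then $\Z_k\to\Y$, whereas $D_\Phi(\Y,\Z_k)=k^3\sin^2(1/k)+e^{-k^3}\to\infty$.

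\medskip
\noindent\textbf{The order of the step size.}
Take $n=n'=m=1$, $\A_1=1$, $y_1=\rho>0$ and $L=1$. In the variable $z=\phi_\beta'(x)$, the update is $z\mapsto z-\eta(\beta\sinh z-\rho)$. Its derivative at the fixed point is $1-\eta\sqrt{\rho^2+\beta^2}$, which is less than $-1$ when $\eta>4c$.

\medskip
\noindent\textbf{The dependence on $\alpha$.}
Take $n=2$, $m=1$, $\A_1=\diag(1,-1)$ and $y_1=1$, so that $\diag(1,0)$ is an interpolant. The iterates for the spectral entropy are $\X_t=\alpha\diag(e^{w_t},e^{-w_t})$, where
\begin{equation*}
w_0=0,\qquad w_{t+1}=w_t-\eta(2\alpha\sinh w_t-1).
\end{equation*}
Fix any $\eta>0$ and let $\alpha\ge2/\eta$. If $|w_t|\ge\eta$, then $|w_{t+1}|\ge4|w_t|-|w_t|-\eta\ge2|w_t|$. Since $w_1=\eta$, the iterates diverge.

\end{document}
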